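# Exact Sampling in Fixed-Precision Transformer Inference: Rounding That Stays Unbiased Through Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a transformer evaluated in a fixed floating-point format generate text with exactly the distribution that real arithmetic would give? If $u$ is the grid spacing at 1, round-to-nearest (RN) misses that distribution by order $u$ in total variation. Stochastic rounding (SR) misses it by order $u^2$, because its unbiasedness is lost at the first nonlinearity.

We prove that the error can be made zero. *Parity rounding* sends each operation to one of two adjacent floating-point numbers, using only the operands and a data-independent seed, and it modifies the draw of at most one token. For GPT-2 with $L$ blocks, width and context length at most $n$, vocabulary size $V$ and real weights bounded by $B$, one cached pass with $O(L\log(nLB)+\log V)$ significand bits samples the exact law of the whole text. The same construction gives exactly unbiased gradients. A second rule, *harmonic rounding*, needs no seed and no knowledge of the network. It rounds to complex floating-point numbers and has error $e^{-\Omega(1/u)}$. Lower bounds show that exactness requires both shared randomness and smooth activations. In particular, it is possible for GELU and impossible for ReLU at every finite precision.

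## 1 Introduction

Chatelain and de Oliveira Castro (2026) study transformer inference by fixing the number format and changing only the rounding rule. On DistilGPT-2 they find that SR is better in the multilayer perceptron, where RN drifts. RN is better at the language-model head, where the curvature of the softmax penalizes the variance of SR.

Behind this trade-off is a general obstruction. SR satisfies $\mathbb E\,\mathrm{SR}(x)=x$, but $\mathbb E f(\mathrm{SR}(x))$ generally differs from $f(x)$ when $f$ is nonlinear. Chmiel et al. (2023) use this fact to argue against SR in the forward pass. It is also why exact results for SR have been confined to computations that are multilinear in the rounding errors.

The purpose of generation is to draw from a distribution. A user sees the text and never sees the rounding errors, so the relevant object is the law of the text averaged over those errors. This law could be correct even though every stored number is wrong. We therefore ask: *with the format and the dataflow fixed, how close can the law of the generated text be brought to that of the real-arithmetic model?*

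Our contributions are as follows.

- We introduce **parity rounding** (Section 3) and prove that, above an explicit finite precision, it samples the real-arithmetic law exactly. Each operation is evaluated once, and the key–value cache is reused. The result applies to any program built from analytic operations, with data in a compact set.
- We introduce **harmonic rounding** (Section 4), a program-independent rule with exponentially small bias. Its bound is controlled by the root-sum-square error estimate, which is of order $\sqrt n\,u$ for a reduction of length $n$.
- We prove **lower bounds** (Section 5) that hold for arbitrary encodings. Without a seed, error $\varepsilon$ requires $\log_2\ln(1/\varepsilon)-O(1)$ bits. For ReLU, the exponent 2 achieved by SR is asymptotically optimal even with a seed. The depth-dependent part of our precision threshold is optimal up to a constant factor in the class of programs considered.

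For a fixed analytic model, the errors compare as follows.

| Rule | Stored per operation | Total variation error |
|---|---|---|
| RN | one float | order $u$ |
| SR | one float | order $u^2$ |
| Harmonic rounding | two floats | $e^{-\Omega(1/u)}$ |
| Parity rounding, with a seed | one float | $0$ once $u\le u_0$ |

## 2 Background and related work

### 2.1 Stochastic rounding

Let $\mathbb F$ be a binary format with $t\ge2$ significand bits, gradual underflow and smallest normal number $\nu\le1$. Put $u=2^{1-t}$, and assume the exponent range is wide enough to avoid overflow. For real $x$, let $x^-\le x<x^+$ be consecutive elements of $\mathbb F$. Then

$$x^+-x^-\le u\max(|x|,\nu).\tag{1}$$

The *parity* of a float is $+1$ if its last significand bit is 0, and $-1$ otherwise. Consecutive floats have opposite parities.

SR returns $x^+$ with probability $(x-x^-)/(x^+-x^-)$ and $x^-$ otherwise (Croci et al., 2022). It is unbiased for inner products (Connolly et al., 2021) and for sum-product computations with multilinear errors (de Oliveira Castro et al., 2025). A bias of order $u^2$ already appears when computing a variance (El Arar et al., 2024).

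The closest result to ours is due to Beuzeville, Latz and Higham (2026). They prove that a feedforward ReLU network is exact in expectation under SR when rounding cannot change the sign of any pre-activation. The network is then linear on all reachable values. Their argument does not extend to GELU, LayerNorm, attention or the output softmax.

Two other approaches are related. H. Zhang et al. (2017) estimate a polynomial of degree $d$ without bias from $d$ independent quantizations, and approximate other functions by polynomials. Y. Zhang et al. (2026) round every transformer operation correctly, which makes inference reproducible but leaves the rounding errors in place.

### 2.2 Exact simulation

Exactness is classical when precision may grow at run time. Examples are Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), randomized multilevel estimators (Rhee and Glynn, 2015), and sampling with digits requested on demand (Brassard et al., 2019). These methods control the expected cost. Here the word length is bounded in every run and no operation is revisited.

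Our constructions use several known ideas. Regev and Toner (2009) use power series and shared randomness to simulate quantum correlations exactly with bounded communication. Branching representations of nonlinear equations go back to McKean (1975). Stefanski (1989) cancels Gaussian measurement bias with imaginary noise. The walk in Section 4 combines the walk on spheres (Muller, 1956) with the disc-packing quadrature of Wolff (1921).

### 2.3 The programs under study

A *program* is a fixed acyclic graph with nodes $1,\dots,N$. Node $g$ computes $v_g=f_g(v)$, where $f_g$ is a real function of some earlier nodes, its *operands*. The *data*, such as weights and prompt, range over an admissible set and enter as parameters of the $f_g$. A node without operands loads a datum. The data need not be representable.

To generate a text $y\in\{1,\dots,V\}^T$, the nodes are split into $T$ consecutive *groups*. Group $i$ contains a set $\Lambda_i$ of $V$ logit nodes. Its functions may depend on $y_1,\dots,y_{i-1}$ through embedding lookups, and its nodes may read earlier groups through the cache. After postponing or deleting unused nodes, each non-logit node is an operand of some node in its own group. The target law is

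$$P(y)=\prod_{i=1}^T\operatorname{softmax}(v_{\Lambda_i})_{y_i}.$$

An *implementation* visits each node once and stores a rounded value $\hat v_g$. A node sees only its stored operands, its own parameters and random numbers. After each group, a *sampler* draws a token using the stored logits and random numbers. A *seed* is a random variable that is independent of the data and visible to all nodes and to the sampler.

We write $\hat P$ for the law of the output over all randomness. As in the analysis of ideal SR, local random choices are made with exactly the prescribed probabilities.

**Definition 1.** Let $K\ge16$ be an integer. A program is *$(K,D)$-regular* if $|v_g|\le K$ for all admissible data and texts, and its nodes can be divided into $D$ stages made up of the following.

- *Elementary nodes.* These have at most $K$ operands, all in earlier stages. For all admissible data and texts, $f_g$ is holomorphic and bounded by $K$ on the polydisc of radius $1/K$ about the exact operands.
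- *Sums.* These are binary trees of addition nodes, of any shape, with at most $K$ leaves in earlier stages.

Stages are unrelated to groups. Every addition in a sum is rounded separately.

**Lemma 2.** Consider GPT-2 with $L$ blocks, widths and total context length at most $n$, parameters of modulus at most $B\ge2$, and LayerNorm constant $\epsilon_{\rm LN}\in[1/B,B]$. Take as nodes the loads, additions, subtractions, multiplications, maps $s\mapsto(\epsilon_{\rm LN}+s)^{-1/2}$, GELU evaluations and individual attention weights. This program is regular with $D=O(L)$ and $K=(nLB)^{O(1)}$.

The proof is in Appendix A. We also need one estimate for the softmax. For real $\lambda$ and complex $\zeta$ with $\|\zeta\|_\infty\le\rho\le1/2$,

$$|\operatorname{softmax}(\lambda+\zeta)_j|\le\frac{e^{2\rho}}{\cos\rho}\operatorname{softmax}(\lambda)_j,\qquad |\arg\operatorname{softmax}(\lambda+\zeta)_j|\le2\rho.\tag{2}$$

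Indeed, the denominator has argument in $[-\rho,\rho]$ and real part at least $e^{-\rho}\cos\rho\sum_ke^{\lambda_k}$. The factor in (2) is less than 4.

## 3 Parity rounding

The error of a program is a power series in its local rounding errors. Each term of this series is a product of factors, and each factor is known at one node. The seed selects one term at random. Each node replaces its factor by a random sign with the same mean, and the product of the signs travels to the sampler in the last significand bits.

There is a circularity to resolve, because choosing those bits changes the errors that they are meant to describe. We remove it by masking the bits with random signs from the seed.

### 3.1 Forward error majorants

For a multi-index $\alpha$ on the operands of $g$, let $c_{g,\alpha}(x)=\partial^\alpha f_g(x)/\alpha!$ and $r^\alpha=\prod_ar_a^{\alpha_a}$.

A *majorant* consists of numbers $\eta_g>0$ and $C_{g,\alpha}\ge0$, independent of the data and the text, for which the radii

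$$r_g=\eta_g+\sum_{\alpha\ne0}C_{g,\alpha}r^\alpha\tag{3}$$

are finite. We require the following for all admissible data and texts, and all real operands $x$ with $|x_a-v_a|\le r_a$:

1. $f_g(x)^+-f_g(x)^-\le\eta_g$.
2. $|c_{g,\alpha}(x)|\le C_{g,\alpha}$ for $\alpha\neq0$, and the Taylor series of $f_g$ at $x$, evaluated at the exact operands, converges to $v_g$.

Equation (3) is the usual worst-case forward error bound with all higher-order terms retained.

**Lemma 3.** If $2uK^{4D+1}\le1/4$, a $(K,D)$-regular program has a majorant with all $r_g\le2uK^{4D+1}$.

The proof is in Appendix A.

Suppose that each node stores either $f_g(\hat v)^-$ or $f_g(\hat v)^+$. Let $\mu_g$ be the midpoint of these candidates and $\ell_g$ the parity of the stored one. Then

$$\hat v_g=\mu_g+\delta_g\ell_g,$$

where $\delta_g$ is half the even candidate minus half the odd one. Both $\mu_g$ and $\delta_g$ are known before $\ell_g$ is chosen.

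Put $e_g=v_g-\hat v_g$ and $c_{g,\alpha}=c_{g,\alpha}(\hat v)$. Induction on $g$ gives $|e_g|\le r_g$ and

$$e_g=\bigl(f_g(\hat v)-\mu_g\bigr)-\delta_g\ell_g+\sum_{\alpha\ne0}c_{g,\alpha}e^\alpha.\tag{4}$$

The first two terms have modulus at most $\eta_g/2$ each. This holds for every choice of the parities.

### 3.2 The algorithm

Assume that the sum $R$ of the radii $r_g$ over all logit nodes satisfies $R\le1/16$. The seed has three parts.

**Roots.** Draw a multi-index $\beta=(\beta_1,\dots,\beta_T)$, with $\beta_i\in\mathbb N^{\Lambda_i}$, and put $I=\{i:\beta_i\ne0\}$. Each $\beta\ne0$ has probability $4^{|I|}(2r)^\beta$. The remaining probability goes to $\beta=0$.

To check that this is a probability law, let $R_i=\sum_{g\in\Lambda_i}r_g$ and

$$Z_i=\prod_{g\in\Lambda_i}(1-2r_g)^{-1}-1\le\frac{2R_i}{1-2R}.$$

The mass of the nonzero multi-indices is $\prod_i(1+4Z_i)-1\le e^{4/7}-1<1$.

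**Forest.** At each logit node, place as many particles as the corresponding entry of $\beta$. A particle at node $g$ independently takes one of the following actions.

| Action | Probability | Weight |
|---|---|---|
| Stop, with type 0 | $\eta_g/(2r_g)$ | $2(f_g(\hat v)-\mu_g)/\eta_g$ |
| Stop, with type 1 | $\eta_g/(2r_g)$ | $-2\delta_g/\eta_g$ |
| Create $\alpha_a$ particles at each operand $a$, for some $\alpha\ne0$ | $C_{g,\alpha}r^\alpha/r_g$ | $c_{g,\alpha}/C_{g,\alpha}$ |

The probabilities sum to 1 by (3) and do not depend on the data. The forest is finite because the graph is finite and acyclic. Let $n_g$ be the number of type 1 particles at $g$.

The weights are not part of the seed. They lie in $[-1,1]$, and node $g$ computes them from its stored operands.

**Masks.** Draw independent uniform signs $\chi_1,\dots,\chi_N$.

For each non-logit node $a$, fix one node $g$ of the same group that has $a$ as an operand, and write $a\to g$. Define the *tag* of any node $a$ by

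$$\tau_a=\chi_a\,\ell_a^{\,1+n_a}.$$

The tag can be read from $\hat v_a$ and the seed.

> **Algorithm 1: Parity rounding at node $g$**
>
> 1. Let $w_g$ be the product of the weights of the particles at $g$. An empty product is 1.
> 2. Draw a sign $s_g\in\{-1,1\}$ with mean $w_g$.
> 3. Store whichever of $f_g(\hat v)^-$ and $f_g(\hat v)^+$ has parity $\ell_g=\chi_gs_g\prod_{a\to g}\tau_a$.

The error of each operation is at most one unit in the last place. Unlike SR, the rule may move a representable result to its successor.

The sampler uses $\hat p_i=\operatorname{softmax}(\hat v_{\Lambda_i})$. Let $d_{i,\beta_i}(j)$ be the Taylor coefficient of index $\beta_i$ of the $j$th softmax coordinate at $\hat v_{\Lambda_i}$. For $i\in I$, set

$$\gamma_i(j)=\frac{d_{i,\beta_i}(j)}{4\cdot2^{|\beta_i|}\,\hat p_i(j)}.$$

Cauchy's estimate and (2) give $|\gamma_i(j)|\le1$. The softmax coordinates sum to 1 identically, so $\sum_j\hat p_i(j)\gamma_i(j)=0$. Thus $\hat p_i(1\pm\gamma_i)$ are probability vectors.

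> **Algorithm 2: Drawing token $i$.** The sampler keeps one sign $S$, initially $+1$.
>
> 1. Multiply $S$ by $\prod_{g\in\Lambda_i}\tau_g$.
> 2. If $I\ne\emptyset$ and $i=\max I$, draw $y_i$ from $\hat p_i(1+S\gamma_i)$.
> 3. Otherwise draw $y_i$ from $\hat p_i$. In this case, if $i\in I$, multiply $S$ by a fresh sign with mean $\gamma_i(y_i)$.

### 3.3 Exactness of the generated text

**Theorem 4 (Exact sampling).** Suppose a program has a majorant whose radii sum to at most $1/16$ over the logit nodes. Then Algorithms 1 and 2 give $\hat P=P$ for all admissible data. In particular, this holds for every $(K,D)$-regular program when

$$t\ge(4D+1)\log_2K+\log_2(VT)+6.\tag{5}$$

For the GPT-2 models of Lemma 2, $t=O(L\log(nLB)+\log V)$ suffices.

**Proof.** Fix the data. Realize each random choice in the two algorithms with its own uniform random variable. Let $\omega$ consist of these variables, the roots and the forest. Thus $\omega$ contains all the randomness except the masks.

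*Step 1: the parities are independent of $\omega$.* Fix $\omega$. Everything computed before line 3 of Algorithm 1 at node $g$, including the earlier tokens, depends on the masks only through $\chi_1,\dots,\chi_{g-1}$. Hence

$$\ell_g=\chi_gF_g(\chi_1,\dots,\chi_{g-1})$$

for some sign-valued function $F_g$. The map $\chi\mapsto\ell$ is therefore a bijection of $\{-1,1\}^N$. It follows that $\ell$ is uniform and independent of $\omega$.

Line 3 also gives $\tau_g=s_g\ell_g^{n_g}\prod_{a\to g}\tau_a$. Following the arrows from any node leads to exactly one logit node of its group, so

$$\prod_{g\in\Lambda_i}\tau_g=\prod_{g\text{ in group }i}s_g\ell_g^{n_g}.\tag{6}$$

Using (6) and $\hat v_g=\mu_g+\delta_g\ell_g$, we can describe the run in terms of $(\ell,\omega)$ without reference to the masks. From now on we condition on $\ell$, which leaves the law of $\omega$ unchanged.

*Step 2: the forest estimates products of errors.* Fix a text $y$. Together with $\ell$, it determines all stored values and all errors $e_g$. These do not depend on the forest. Evaluate the weights at these values, and put

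$$W=\prod_gw_g\ell_g^{n_g}.$$

Let $W_g$ be the corresponding product over a single particle at $g$ and its descendants. We claim that $\mathbb EW_g=e_g/r_g$. By induction on $g$, independence of the offspring, and (4),

$$\mathbb EW_g=\frac{f_g(\hat v)-\mu_g}{r_g}-\frac{\delta_g\ell_g}{r_g}+\sum_{\alpha\ne0}\frac{c_{g,\alpha}r^\alpha}{r_g}\Bigl(\frac er\Bigr)^\alpha=\frac{e_g}{r_g}.$$

Different roots have independent trees, and therefore

$$\mathbb E[W\mid\beta]=(e/r)^\beta.\tag{7}$$

*Step 3: the probability of $y$.* Condition also on the roots and the forest. If $\beta=0$, the output equals $y$ with probability $\prod_i\hat p_i(y_i)$.

Otherwise let $i^*=\max I$. Tokens before $i^*$ are drawn without looking at $S$. The event that they agree with $y$ therefore depends only on the uniform variables used to draw them. On that event, the signs $s_g$ in groups up to $i^*$ and the sampler's earlier signs are independent, with means $w_g$ and $\gamma_i(y_i)$.

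All particles lie in groups up to $i^*$. By (6), the sign used to draw token $i^*$ thus has conditional mean $W\prod_{i\in I\setminus\{i^*\}}\gamma_i(y_i)$. Later tokens again do not depend on $S$. The probability of $y$ is consequently

$$\prod_i\hat p_i(y_i)\,\Bigl(1+W\prod_{i\in I}\gamma_i(y_i)\Bigr).$$

Average over the forest and the roots using (7), and note that $d_{i,0}=\hat p_i$. This gives

$$
\begin{aligned}
\Pr(y\mid\ell)
&=\prod_i\hat p_i(y_i)\Bigl(1+\sum_{\beta\ne0}4^{|I|}2^{|\beta|}e^\beta\prod_{i\in I}\gamma_i(y_i)\Bigr)\\
&=\prod_i\sum_{\beta_i}d_{i,\beta_i}(y_i)\,e^{\beta_i}\\
&=\prod_i\operatorname{softmax}(\hat v_{\Lambda_i}+e_{\Lambda_i})_{y_i}=P(y).
\end{aligned}
$$

Here $e^\beta$ denotes a monomial in the errors. The series converge absolutely because $|e_g|\le1/16$ at logit nodes.

Finally, (5) implies $2uK^{4D+1}VT\le1/16$. The remaining statements follow from Lemmas 3 and 2. ∎

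**Expanded attention.** Each attention weight may also be expanded into rounded exponentials of shifted scores, a sum and a division, with the largest stored score as the shift. The logits of the exact program do not depend on the shifts. If any shift within 1 of the exact maximum is allowed as a datum, the denominators lie in $[1/e,en]$ and $K$ remains polynomial. For fixed $\ell$ and $y$, the computed shifts are constants, and they are admissible by induction since $|e_g|\le1/4$. The proof therefore applies unchanged.

**Corollary 5 (Unbiased outputs).** Consider a program with a majorant and a vector of outputs, whose radii sum to $R$. One pass of parity rounding, followed by a correction of $\pm R$ to one coordinate, gives an exactly unbiased estimate of the output vector. Its error in the 1-norm is always at most $2R$.

**Proof.** Treat the outputs as the logit nodes of one group. Start the forest with one particle at output $o$, chosen with probability $r_o/R$. Let $S$ be the product of the output tags, and add $RS$ to coordinate $o$. Steps 1 and 2 give $\mathbb E[S\mid\ell,o]=e_o/r_o$. Coordinate $j$ therefore has conditional mean $\hat v_j+e_j=v_j$ given $\ell$. The error bound follows from $\sum_j|e_j|\le R$. ∎

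Back-propagation through GPT-2 uses only operations that are analytic at their exact operands. On a compact set of weights it is regular for some $K$, with one node per stage. At a sufficiently large fixed precision, rounding both the forward and the backward pass thus yields exactly unbiased gradients with error $O(u)$.

## 4 Harmonic rounding

Parity rounding needs a seed whose law depends on a worst-case error bound. We now give a rule that sees only the number being rounded.

A nonzero real error $\xi$ always has $\mathbb E\xi^2>0$, so curvature produces bias. A complex error can have $\mathbb E\xi^k=0$ for every $k\ge1$. We therefore run the program in $\mathbb F+\mathrm i\mathbb F$.

### 4.1 The algorithm

> **Algorithm 3: Harmonic rounding of $z\in\mathbb C$**
>
> 1. Let $h$ be the least power of two with $h\ge u\max(|z|,\nu)$. Set $Y=z$.
> 2. Draw $Z$ uniformly from the disc of radius $5h/4$ about $Y$.
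> 3. If some $\lambda\in h(\mathbb Z+\mathrm i\mathbb Z)$ satisfies $|\lambda-Y|\le3h/4$ and $|Z-\lambda|<h/2$, set $Y=\lambda$ and return it.
> 4. Otherwise set $Y=Z$ and repeat from line 2. After $\lfloor4/(5u)\rfloor$ unsuccessful steps, abort and return 0.

A returned lattice point has modulus at most $2h/u=2^th$, so both its parts are representable. We also return 0 if an operation is undefined.

**Lemma 6.** One step moves $Y$ to a point $Y'$ with $|Y'-Y|\le5h/4$, and it returns with probability at least $4/25$. If $f$ is holomorphic near the closed disc of line 2, then $\mathbb Ef(Y')=f(Y)$.

**Proof.** The discs of radius $h/2$ in line 3 are disjoint and contained in the disc of line 2. There is at least one, since $1/\sqrt2<3/4$, and it has relative area $4/25$.

The mean value property gives $\mathbb Ef(Z)=f(Y)$. Conditional on falling in a small disc, $Z$ is uniform on it. By the same property, replacing $Z$ by the center of that disc does not change the mean of $f$. ∎

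The sampler keeps a complex number $\varphi$, initially 1. With $\hat p_i=\operatorname{softmax}(\hat v_{\Lambda_i})$, it draws $y_i=j$ with probability

$$\operatorname{Re}\bigl(\varphi\,\hat p_i(j)\bigr)/\operatorname{Re}\varphi\tag{8}$$

and then multiplies $\varphi$ by $\hat p_i(y_i)$. If (8) is undefined or is not a probability vector, it draws the rest of the text uniformly.

### 4.2 Error analysis

Fix the data. Choose radii $\rho_g>0$, at most $1/(2T)$ at logit nodes, such that for every text all the $f_g$ are holomorphic near

$$\mathcal D=\{z\in\mathbb C^N:|z_g-v_g|\le\rho_g\text{ for all }g\}.$$

Let $A(z)=(\partial_af_g(z))_{g,a}$, a strictly lower triangular matrix. Define

$$J_{jg}=\sup_{z\in\mathcal D}\bigl|[(\mathrm{Id}-A(z))^{-1}]_{jg}\bigr|,\qquad m_g=\max(|v_g|+\rho_g,\nu).$$

Thus $J_{jg}$ is the sensitivity of node $j$ to an error at node $g$, with cancellation between paths retained. Taking maxima also over texts, set

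$$\kappa_2=\max_j\frac1{\rho_j}\Bigl(\sum_gJ_{jg}^2m_g^2\Bigr)^{1/2},\qquad\kappa_\infty=\max_{j,g}\frac{J_{jg}m_g}{\rho_j}\ge1.$$

For a reduction of length $n$ with bounded partial sums and fixed radii, $\kappa_2=O(\sqrt n)$ and $\kappa_\infty=O(1)$.

**Theorem 7 (Exponentially small bias).** Under harmonic rounding,

$$d_{\rm TV}(\hat P,P)\le24Ne^{-q},\qquad q=\min\Bigl\{\frac1{(50u\kappa_2)^2},\ \frac1{50u\kappa_\infty}\Bigr\}.$$

For a $(K,D)$-regular program and $0<\varepsilon<1$, the error is at most $\varepsilon$ when

$$t\ge(4D+2)\log_2K+\log_2T+\log_2\ln(24N/\varepsilon)+9.$$

**Proof.** We may assume $q\ge1$. Fix a text $y$ and run the program with its tokens forced to equal $y$.

*The martingale.* While node $g$ is being rounded, define a state $z\in\mathbb C^N$ as follows. Earlier coordinates hold their stored values, $z_g$ is the current point $Y$, and later coordinates are computed exactly by $z_j=f_j(z)$. The initial state is $v$.

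Stop with *failure* if some $|z_j-v_j|$ exceeds $\rho_j/2$ or if Algorithm 3 aborts. Otherwise stop with *success* after the last node. Write $z^*$ for the final state, which equals $\hat v$ on success.

Before stopping, $h<2um_g$ at node $g$. Displace $z_g$ by $\zeta$, with $|\zeta|\le5h/4$, and recompute the later coordinates. As long as the resulting state $z(\zeta)$ remains in $\mathcal D$, it is holomorphic in $\zeta$, with derivative equal to column $g$ of $(\mathrm{Id}-A(z(\zeta)))^{-1}$. Integration along a radius gives

$$\frac{|z_j(\zeta)-z_j(0)|}{\rho_j}\le a_{jg}:=\frac{5uJ_{jg}m_g}{2\rho_j},\qquad a_{jg}\le\frac1{20q},\qquad\sum_ga_{jg}^2\le\frac1{400q}.\tag{9}$$

Since $1/2+1/20<1$, the state cannot reach the boundary of $\mathcal D$. So (9) and holomorphy hold on the whole disc.

By Lemma 6, $\Phi(z)$ is a martingale for every $\Phi$ holomorphic near $\mathcal D$. The number of steps is bounded, and hence

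$$\mathbb E\Phi(z^*)=\Phi(v).\tag{10}$$

Appendix B deduces from (9) that failure has probability at most $6Ne^{-q}$.

*The law of the text.* Take $\Phi(z)=\prod_i\operatorname{softmax}(z_{\Lambda_i})_{y_i}$. By (2), on $\mathcal D$,

$$|\Phi|\le\frac{e}{\cos^T(1/(2T))}P(y)\le\frac{8e}7P(y)<4P(y).$$

On success, every number $\varphi\,\hat p_i(j)$ has argument in $[-1,1]$, again by (2). Thus (8) is a probability vector at each position, and the probabilities of $y_1,\dots,y_T$ multiply to $\operatorname{Re}\Phi(z^*)$. By (10),

$$\hat P(y)\ge\mathbb E\bigl[\operatorname{Re}\Phi(z^*)\,\mathbf 1_{\rm success}\bigr]\ge(1-24Ne^{-q})P(y).$$

Summing the positive part of $P(y)-\hat P(y)$ proves the first claim.

*Regular programs.* Take $\rho_g=1/(2KT)$. Then $m_g\le2K$, and Cauchy's estimate gives $|\partial_af_g|\le2K^2$ at elementary nodes. If the row sums of $J$ in earlier stages are at most $M\ge1$, those in the next stage are at most $\max(1+2K^3M,\ K+KM)\le K^4M$. Therefore $\kappa_\infty\le\kappa_2\le4TK^{4D+2}$. The stated precision gives $q\ge\ln(24N/\varepsilon)$. ∎

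## 5 Lower bounds

Write $\sigma(x)=1/(1+e^{-x})$.

### 5.1 Real rounding with the ordinary sampler

**Proposition 8.** Round $x=1+u/2$ to a random $\hat x\in\mathbb F$ with any law, and sample from $\operatorname{softmax}(0,\hat x,\hat x,2\hat x)$. The total variation distance from $\operatorname{softmax}(0,x,x,2x)$ is at least $u^2/400$.

**Proof.** Put $s=\sigma(x)$ and $\hat s=\sigma(\hat x)$. Given $\hat x$, the token probabilities are $(1-\hat s)^2$, $\hat s(1-\hat s)$, $\hat s(1-\hat s)$ and $\hat s^2$. Assign the tokens the values $s^2$, $-s(1-s)$, $-s(1-s)$ and $(1-s)^2$, which lie in an interval of length at most 1.

The mean value is 0 under the exact law and $\mathbb E(\hat s-s)^2$ under the computed law. We have $|\hat x-x|\ge u/2$, and $\sigma$ is increasing with $\sigma'\ge1/10$ on $[1,2]$. Hence $|\hat s-s|\ge u/20$. ∎

So a real rule that leaves representable results unchanged cannot beat order $u^2$ with the ordinary sampler.

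The remaining bounds allow much more freedom. An arbitrary encoder sees part of the data and stores a bounded number of bits. An arbitrary decoder sees those bits and the other data, and outputs a token. Both are assumed measurable. This covers every implementation in which the encoder's data enter through their own load nodes.

### 5.2 Shared randomness is necessary

**Proposition 9.** Let the logits be $x,x'\in[0,\ln2]$, with $x$ stored in $b$ bits and $x'$ known to the decoder. Without a seed, the worst-case total variation error is at least $\frac18\exp(-7\cdot2^b)$.

**Proof.** Put $M=2^b$ and $X_i=1+i/M$ for $0\le i\le M$. Consider the inputs $(\ln X_i,\ln X_j)$. The matrix of achieved probabilities of the first token has rank at most $M$, and the target probabilities are $X_i/(X_i+X_j)$.

Suppose the error is at most $\varepsilon$. Dividing row $i$ by $X_i$ shows that the Cauchy matrix $C=(1/(X_i+X_j))$ has a singular perturbation $C+E$ with $|E_{ij}|\le\varepsilon$. A null vector satisfies $w=-C^{-1}Ew$, so taking 1-norms gives $1\le\varepsilon\sum_{i,j}|(C^{-1})_{ij}|$.

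The Cauchy inversion formula (Knuth, 1997, §1.2.3) states that

$$(C^{-1})_{ij}=\frac{a_ia_j}{X_i+X_j},\qquad a_i=\frac{\prod_k(X_i+X_k)}{\prod_{k\ne i}(X_i-X_k)}.$$

Here $|a_i|\le4^{M+1}M^M/(i!\,(M-i)!)$, and so $\sum_i|a_i|\le4(8e)^M$. Thus $\sum_{i,j}|(C^{-1})_{ij}|\le8(8e)^{2M}\le8e^{7M}$. ∎

The $\log\log(1/\varepsilon)$ growth in Theorem 7 is therefore optimal up to the factor 2 for storing two floats. A seed of bounded length could be appended to the stored word, so the unbounded seed in Theorem 4 is also necessary. Massar et al. (2001) found an analogous obstruction for quantum correlations.

### 5.3 Smooth activations are necessary

Let $\phi$ be continuous, and consider one neuron whose first token has probability

$$\sigma\bigl(\phi(\langle x,w\rangle+s)\bigr),\qquad x,w\in[0,1]^n,\quad s\in[-2n,2n].$$

The encoder sees $x$ and stores $nb$ bits. The decoder sees those bits, $w$ and $s$. They share an unlimited seed. Let $\varepsilon$ be the absolute error in this probability, averaged over uniform $(x,w,s)$.

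**Theorem 10.** If for every $n$ some finite $b$ permits $\varepsilon=0$, then $\phi\in C^\infty(\mathbb R)$. For ReLU and $n\ge5$, every scheme has

$$\varepsilon\ge c_n\,2^{-2bn/(n-4)},$$

where $c_n>0$ depends only on $n$.

**Proof.** We use a spectral discrepancy argument of the kind standard in communication complexity (Linial and Shraibman, 2009). Let $G=\sigma\circ\phi$, let $\psi\in C_c^\infty(-n,n)$, and write $\mathcal Ff(k)=\int f(a)e^{-\mathrm ika}\,da$. We claim that, for $|k|\ge1$,

$$|\mathcal F(\psi G)(k)|\le C_{n,\psi}\bigl(\varepsilon+2^{nb/2}|k|^{-n/2}\bigr).\tag{11}$$

Put $a=\langle x,w\rangle+s$. Integrating $G(a)$ against $\psi(a)e^{-\mathrm ika}$ over $(x,w,s)$ gives exactly $\mathcal F(\psi G)(k)$. Replacing $G(a)$ by the achieved probability changes the integral by at most $4n\|\psi\|_\infty\varepsilon$.

Fix the seed and the encoder's randomness. The achieved probability is then $H=\sum_m\mathbf 1_{E_m}(x)h_m(w,s)$, where at most $2^{nb}$ sets $E_m$ partition the cube and $0\le h_m\le1$. For each $s$ and $\xi\ne0$, Plancherel's theorem and Cauchy–Schwarz give

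$$\Bigl|\iint He^{-\mathrm i\xi a}\,dx\,dw\Bigr|\le\Bigl(\frac{2\pi}{|\xi|}\Bigr)^{n/2}\sum_m|E_m|^{1/2}\le2^{nb/2}\Bigl(\frac{2\pi}{|\xi|}\Bigr)^{n/2}.$$

The left side is also at most 1. Now write

$$\psi(a)e^{-\mathrm ika}=\frac1{2\pi}\int\mathcal F\psi(\theta)\,e^{-\mathrm i(k-\theta)a}\,d\theta.$$

Use the first bound for $|\theta|\le|k|/2$. Elsewhere, use the second bound and the rapid decay of $\mathcal F\psi$. Integrating over $s$ and averaging over the randomness proves (11).

If $\varepsilon=0$ is attainable for every $n$, then $\mathcal F(\psi G)$ decays faster than every power, for each $\psi\in C_c^\infty(\mathbb R)$. So $G$ is smooth, and so is $\phi=\sigma^{-1}\circ G$.

For ReLU, $G$ is piecewise smooth and $G'$ jumps by $1/4$ at 0. With $\psi(0)=1$, integration by parts gives $\mathcal F(\psi G)(k)=-1/(4k^2)+O(|k|^{-3})$. Take $k=C'2^{nb/(n-4)}$, with $C'$ sufficiently large in terms of $n$. Then the left side of (11) is at least $1/(8k^2)$, while the second term on the right contributes at most $1/(16k^2)$. This proves the bound on $\varepsilon$. ∎

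SR on a uniform $b$-bit grid has $\varepsilon=O_n(2^{-2b})$ for ReLU. Its bias is $O_n(2^{-b})$ within distance $O_n(2^{-b})$ of the kink and $O_n(2^{-2b})$ elsewhere. Its exponent is therefore optimal as $n\to\infty$. For GELU, Theorem 4 gives $\varepsilon=0$ on the same problem.

### 5.4 The precision threshold

**Proposition 11.** For all $K\ge16$ and $D\ge3$, there is a $(K,D)$-regular program with $T=1$ and $V=2$ for which worst-case total variation error at most $1/4$ requires $\Omega(D\log K)$ bits at one node, even with a seed.

**Proof.** Let $k=\lfloor\frac14\log_2K\rfloor$ and $n=(D-2)k$. For $a\in\{0,1\}^n$, the first node loads $\cos\theta$, where $\theta=\pi\sum_{j=0}^{n-1}a_j4^{-j}$. The next $D-2$ nodes apply Chebyshev polynomials, whose degrees are data chosen from $\{1,4,\dots,4^k\}$. The logits are 0 and four times the last value.

Each degree $d$ satisfies $d^2\le K$. By Markov's inequality for polynomials, the $j$th derivative is bounded by $d^{2j}$ on $[-1,1]$. Each polynomial is thus bounded by $e^{d^2/K}\le e$ within distance $1/K$ of that interval, and the program is regular.

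For any $m<n$, the degrees can be chosen so that the last value is $\cos(4^m\theta)$. This is at least $1/2$ if $a_m=0$ and at most $-1/2$ if $a_m=1$. The token therefore reveals $a_m$ with probability at least $\sigma(2)-1/4>0.63$.

This is the index problem (Kremer et al., 1999). For uniform $a$, Fano's inequality and the independence of the bits show that the first stored word, given the seed, carries at least $(1-H_2(0.63))n$ bits of information, where $H_2$ is the binary entropy. ∎

Apart from the term $\log_2(VT)$ in (5), exact sampling in this class costs only a constant factor more bits than sampling with error $1/4$.

## 6 Discussion and conclusion

Nonlinearity does not force rounding to be biased. In the ordinary floating-point format, the choice between two adjacent values carries enough information to recover the real-arithmetic law of a GPT-2 text. Without coordination between operations, the bias cannot always vanish, but it can be made doubly exponentially small in the number of bits.

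**Limitations.** These are theoretical results, and we report no experiments. The threshold (5) comes from a worst-case bound and is far above the precisions used in practice. Proposition 11 establishes its order for regular programs, not for trained transformers.

The theorems concern the law of the text and the mean of numerical outputs. They do not lower the cross-entropy conditional on one realization of the rounding errors, which is what Chatelain and de Oliveira Castro measure. Greedy and top-$k$ decoding are discontinuous and are not covered. Finally, both rules use ideal random choices and a modified sampler. We bound the precision passed between operations, and not the work needed to make those choices.

The main question left open is whether exact sampling is possible at the root-sum-square threshold of Theorem 7.

## Appendix A. Regularity and majorants

**Proof of Lemma 2.** A normalized LayerNorm coordinate has modulus at most $\sqrt n$. All queries, keys, values, scores and pre-activations are therefore bounded by a polynomial in $n$ and $B$. Attention weights lie in $[0,1]$, and $|\mathrm{GELU}(x)|\le|x|$. Each block thus adds a polynomially bounded vector to the residual stream. All exact values, including partial sums, are bounded by some $M=(nLB)^{O(1)}$ with $M\ge1$.

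Consider complex operands within distance $1/(2B)\le1/4$ of the exact ones.

- Additions, subtractions and multiplications are bounded by $(M+1)^2$.
- The number $\epsilon_{\rm LN}+s$ has real part at least $1/(2B)$. Its inverse square root is holomorphic and bounded by $\sqrt{2B}$.
- Attention weights are holomorphic and bounded by 4, by (2).
- The Gaussian distribution function is entire and bounded by 2 on $|\operatorname{Im}z|\le1/4$. So GELU is bounded by $2(M+1)$.

The tanh approximation of GELU is also covered, by making tanh a node, since $|\tanh z|\le1$ on the same strip. Hence $K=(nLB)^{O(1)}$ suffices.

Assign each node a stage according to its place within its block, regardless of token position. Dependence on earlier tokens enters only through loads and through cached values from earlier stages. Each block takes a constant number of stages, so $D=O(L)$. ∎

**Proof of Lemma 3.** Take $\eta_g=\eta=2uK$. We show by induction that $r_g\le\eta K^{4j}$ in stage $j$. Put $\rho=\eta K^{4(j-1)}$, so that $\eta\le\rho\le1/(4K^4)$.

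At an elementary node, let $x$ be within $\rho$ of the exact operands. Then $|f_g|\le K$ on the polydisc of radius $1/(2K)$ about $x$, which contains the exact operands. Condition 1 follows from (1). Condition 2 holds with $C_{g,\alpha}=K(2K)^{|\alpha|}$ by Cauchy's estimate. Since $2K^2\rho\le1/2$,

$$r_g\le\eta+K\bigl((1-2K\rho)^{-K}-1\bigr)\le\rho+4K^3\rho\le K^4\rho.$$

At an addition, use its actual coefficients, so that $r_g=\eta+r_a+r_b$. Every node of a sum then has $r_g\le K\eta+K\rho\le K^4\rho\le1/4$. Its result on the perturbed operands has modulus at most $K+1/4$, so condition 1 again follows from (1). ∎

## Appendix B. The failure probability in Theorem 7

Fix a node $j$. Let $Q$ be the sum, over all steps of the stopped process, of $a_{jg}^2$, where $g$ is the node being rounded at that step.

By Lemma 6, the number of steps at each node, conditional on the past, is dominated by a geometric variable $G$ with parameter $p=4/25$. For $0\le x\le p/2$,

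$$\mathbb Ee^{xG}=\frac p{e^{-x}-1+p}\le\frac1{1-x/p}\le e^{2x/p}.$$

By (9), $32q^2a_{jg}^2\le p/2$. Conditioning successively on the nodes gives

$$\mathbb Ee^{32q^2Q}\le\exp\Bigl(400q^2\sum_ga_{jg}^2\Bigr)\le e^q.$$

Markov's inequality then yields $\Pr(Q>1/(16q))\le e^{-q}$.

Let $M$ be one of the four real martingales $\pm\operatorname{Re}(z_j-v_j)/\rho_j$ and $\pm\operatorname{Im}(z_j-v_j)/\rho_j$. Its increments at node $g$ are bounded by $a_{jg}$. By Hoeffding's lemma, $\exp(\theta M_k-\theta^2Q_k/2)$ is a supermartingale, where $Q_k$ is the part of $Q$ accumulated through step $k$. The maximal inequality with $\theta=16q/\sqrt8$ gives

$$\Pr\Bigl(\max_kM_k\ge\frac1{\sqrt8},\ Q\le\frac1{16q}\Bigr)\le e^{-q}.$$

If $|z_j-v_j|$ exceeds $\rho_j/2$, one of these four martingales exceeds $1/\sqrt8$. This event therefore has probability at most $5e^{-q}$.

Finally, $\kappa_\infty\ge1$ implies $u\le1/(50q)$. Algorithm 3 is thus allowed at least $39q$ steps, and it aborts with probability at most $(21/25)^{39q}\le e^{-q}$. A union bound over the nodes gives $6Ne^{-q}$. ∎
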